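# Tight Convergence Rates for Rate Certifying Decomposition Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rate certifying decomposition algorithms come within $\varepsilon$ of the optimum of a convex quadratic program after $O(1/\varepsilon)$ iterations. We ask how many iterations they really need and give three answers. First, on every fixed instance, the algorithm of List and Simon (2007) needs only $O(\log^2(1/\varepsilon))$ iterations. This is tight for four variables and the identity matrix, so the algorithm does not converge linearly. Second, an arbitrary rate certifying algorithm needs $O(1/\sqrt{\varepsilon})$ iterations on every fixed instance. This is tight for the rule that solves the working set selection problem exactly, which can therefore be far slower than its efficient approximation. Third, if the instance may vary, the exponent in $1/\varepsilon$ cannot be lowered, even for $O(\log(1/\varepsilon))$ variables and matrices arbitrarily close to the identity. On these instances, the best rate certifying pairs need exponentially many iterations in the number of variables, whereas maximally KKT-violating pairs need linearly many.

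**Keywords:** Convex Quadratic Optimization, Decomposition Algorithms, Rate Certifying Sets, Lower Bounds

## 1. Introduction

The quadratic programs that arise in the training of support vector machines are usually solved by decomposition. Each iteration selects a small working set of variables and optimizes these while the others stay fixed. Hush and Scovel (2003) proposed to judge a working set by the decrease of the linearized cost that it permits. List and Simon (2007) extended this approach to arbitrary Convex Quadratic Optimization (CQO) and bounded the number of iterations of the resulting "rate certifying algorithms" by $O(1/\varepsilon)$.

Their analysis has a first phase of geometric progress and a slow second phase. They remark that the second phase may be due to a pessimistic estimate. This raises the question studied here: *is the slow phase real, and if so, how slow is it?*

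Two analogies point in opposite directions. Rate certifying algorithms are modeled on the conditional gradient method, whose rate $1/n$ is essentially tight on fixed quadratic programs (Canon and Cullum, 1968). They are also coordinate methods, which typically converge linearly on such programs. We show that neither analogy gives the right answer.

**Results and comparison with earlier work:** On a fixed instance, the worst-case error of the algorithm of List and Simon (2007) after $n$ iterations is $\exp(-\Theta(\sqrt n))$. The upper bound relies on the fact that its working sets are minimal. Without minimality, the worst-case error is $\Theta(1/n^2)$, and this is attained by the "strict rule" of List and Simon (2004). Neither upper bound assumes strict convexity or non-degeneracy. The constants necessarily depend on the instance: no bound of the form $\mathrm{poly}(m)/\varepsilon^{1-\gamma}$ holds for instances with $m$ variables, even with the unit box and a condition number close to 1.

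To our knowledge, $O(1/\varepsilon)$ was the best bound available for these algorithms (Hush and Scovel, 2003; Hush et al., 2006; List and Simon, 2007; see also Beck, 2014), and no lower bound of the above kind was known. Linear convergence has been shown, under various assumptions, for *other* selection rules (Tseng and Yun, 2009; List and Simon, 2009; Wang and Lin, 2014; Ramesh et al., 2023). Our lower bounds show that these results do not extend to rate certifying sets. They also give theoretical support to experiments of Hush et al. (2006), in which maximally KKT-violating pairs outperformed rate certifying pairs. List and Simon (2007) noted that such support was lacking.

Our upper bounds use two older ideas. One is the relaxation method for linear inequalities (Agmon, 1954). The other is that norm-decreasing motion along finitely many directions has bounded length. Estimates of this type are known for polyhedral stop operators and Skorokhod maps (Desch and Turi, 1999; Krejčí and Vladimirov, 2001). Güntürk and Thao (2019) prove one for products of projections, together with root-exponential bounds on the sorted step lengths. Lemma 6 below is a variant of these length estimates.

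## 2. Preliminaries

Section 2.1 fixes notation, Section 2.2 recalls rate certifying algorithms, and Section 2.3 collects facts about polyhedra.

### 2.1 Notation and Basic Facts

**Definition 1 (CQO)** *An instance of CQO has the form*
$$\min_x\ f(x)=\tfrac12x^\top Qx+w^\top x\quad\text{s.t.}\quad Ax=b,\ \ l\le x\le r,$$
*where $Q\in\mathbb R^{m\times m}$ is symmetric positive semi-definite, $A\in\mathbb R^{k\times m}$, and the feasible set $R$ is non-empty. It is an instance of SVO (SVM-optimization) if its only equality constraint is $y^\top x=0$ with $y\in\{-1,1\}^m$.*

A decomposition algorithm starts at an arbitrary $x^0\in R$. In iteration $n$ it selects a working set $I_n$ and obtains $x^{n+1}$ by minimizing $f$ over the feasible points that agree with $x^n$ outside $I_n$.

**Notational Conventions:**

- $x^*$ is a fixed optimal solution, $g^*=\nabla f(x^*)$, and $\Delta(x)=f(x)-f(x^*)$.
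- $V=Q^{1/2}$, $\nu=\max\{1,\|V\|\}$, and $D=\max\{1,\operatorname{diam}R\}$. Norms without a subscript are Euclidean or spectral.
- $u(x)=V(x-x^*)$ and $h(x)=g^{*\top}(x-x^*)$. Note that $h\ge0$ on $R$.
- $\Delta_n,u^n,h_n$ are the values of these functions at $x^n$. We call $\Delta_n-\Delta_{n+1}$ the *gain* of iteration $n$.

Taylor expansion gives
$$\Delta(x)=h(x)+\tfrac12\|u(x)\|^2,\qquad \nabla f(x)=g^*+Vu(x).\tag{1}$$
Every $x'\in R$ that agrees with $x^n$ outside $I_n$ satisfies
$$\nabla f(x^{n+1})^\top(x'-x^{n+1})\ge0.\tag{2}$$
For $x'=x^n$, this shows that the gain is at least $\frac12\|u^{n+1}-u^n\|^2$. Hence
$$\nabla f(x^n)^\top(x^n-x^{n+1})\le2(\Delta_n-\Delta_{n+1}).\tag{3}$$

### 2.2 Rate Certifying Algorithms

For $x\in R$ and $I\subseteq\{1,\dots,m\}$, let
$$\sigma(x|I)=\max\{\nabla f(x)^\top(x-x') : x'\in R,\ x'_i=x_i\text{ for }i\notin I\},$$
and let $\sigma(x)=\sigma(x|\{1,\dots,m\})$. Convexity gives $\sigma(x)\ge\Delta(x)$.

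**Definition 2** *Let $0<\alpha,\rho\le1$. An algorithm is **$\alpha$-rate certifying** if always $\sigma(x^n|I_n)\ge\alpha\Delta_n$, and **strong $\alpha$-rate certifying** if always $\sigma(x^n|I_n)\ge\alpha\sigma(x^n)$. It follows the **$\rho$-relaxed rule** for size $q$ if always $|I_n|\le q$ and*
$$\sigma(x^n|I_n)\ge\rho\max_{|I|\le q}\sigma(x^n|I).$$
*The **strict rule** is the case $\rho=1$.*

Since $\sigma(x|I)$ is monotone in $I$, the first two notions cover algorithms that merely include a certifying set in their working set.

The algorithm of List and Simon (2007), denoted LS, computes an optimal basic solution of the linear program
$$\max\ \nabla f(x)^\top(d^+-d^-)\quad\text{s.t.}\quad A(d^+-d^-)=0,\quad \sum_i\frac{d_i^+}{x_i-l_i}+\sum_i\frac{d_i^-}{r_i-x_i}+\xi=1$$
in non-negative variables $d^+,d^-,\xi$. Variables with denominator zero are deleted. The working set consists of all $i$ with $d_i^++d_i^->0$.

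**Theorem 3 (List and Simon, 2007, Theorem 4 and Corollary 8)**

1. *An $\alpha$-rate certifying algorithm with working sets of size at most $q$ is within $\varepsilon$ of optimality after*
$$\left\lceil\frac{2qL_{max}S_{max}^2}{\alpha^2\varepsilon}\right\rceil+\max\left\{0,\left\lceil\frac2\alpha\ln\frac{\Delta_0}\varepsilon\right\rceil\right\}$$
*iterations. Here $L_{max}$ is the largest eigenvalue of a principal $(q\times q)$-sub-matrix of $Q$, and $S_{max}=\max_i(r_i-l_i)$.*
2. *LS is strong $1/m$-rate certifying and follows the $1/(k+1)$-relaxed rule for size $k+1$.*

In particular, the $\rho$-relaxed rule for any size $q\ge k+1$ is strong $\rho/m$-rate certifying.

Two of our examples have the simplex $\{x\ge0:\sum_ix_i=1\}$ as feasible set. The substitution $x_m\mapsto1-x_m$ turns them into instances of SVO with box $[0,1]^m$ and changes neither $\sigma$ nor the spectrum of $Q$. On the simplex, with $g=\nabla f(x)$,
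$$\sigma(x|\{i,j\})=x_i(g_i-g_j)\qquad\text{if } g_i\ge g_j.\tag{4}$$

### 2.3 Circuits and Error Bounds

Let $A_I$ consist of the columns of $A$ indexed by $I$. The set $I$ is a *circuit* if $\ker A_I$ is a line spanned by a vector without zero entries. A *circuit vector* is a unit vector in $\ker A$ whose support is a circuit. There are finitely many of them. We use two classical facts.

- **Conformal decomposition** (Rockafellar, 1969). Every $d\in\ker A$ is a sum of terms $t_cc$, where $t_c>0$ and $c$ is a circuit vector with $c_id_i>0$ whenever $c_i\neq0$.
- **Hoffman's bound** (Hoffman, 1952). For every solvable finite system of linear inequalities there is a constant $H$ such that the distance of any point from the solution set is at most $H$ times its largest violation.

A *circuit algorithm* selects a circuit whenever the current solution is sub-optimal. For SVO, the circuits are exactly the pairs.

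**Lemma 4** *LS is a circuit algorithm.*

**Proof** At a sub-optimal point the linear program has a positive value. The columns that belong to the positive variables $d_i^\pm$ of a basic solution are linearly independent. Deleting their last row leaves a matrix whose kernel has dimension at most 1. This kernel is therefore spanned by the vector of these positive variables. If both $d_i^+$ and $d_i^-$ were positive, the kernel would also be spanned by the indicator vector of these two variables, and the value would be zero. Thus the matrix equals $A_I$ up to the signs of its columns, and $I$ is a circuit. ∎

## 3. Convergence Rates and the Main Theorem

We state the main theorem in Section 3.1 and prove its three statements in Sections 3.2 to 3.4.

### 3.1 The Three Rates

**Theorem 5**

1. *For every instance of CQO and every $\alpha$, there is a constant $C$ such that every strong $\alpha$-rate certifying circuit algorithm, from every starting point, is within $\varepsilon\le1/2$ of optimality after $C\ln^2(1/\varepsilon)$ iterations.*

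   *Conversely, there is an instance of SVO with $m=4$ and $Q=\mathrm{Id}$ that has, for every $\alpha$, a starting point from which every such algorithm satisfies*
$$\Delta_n\ge\tfrac12(\alpha/160)^2\,16^{-\sqrt{2n}}\qquad\text{for all }n.$$

2. *For every instance of CQO and every $\alpha$, there is a constant $C$ such that every $\alpha$-rate certifying algorithm, from every starting point, is within $\varepsilon\le1/2$ of optimality after $C/\sqrt\varepsilon$ iterations.*

   *Conversely, there is an instance with $m=19$, $k=8$ and positive definite $Q$ that has, for every sufficiently small $\varepsilon$, a starting point from which the strict rule for size $k+1$ needs at least $1/(23\sqrt\varepsilon)$ iterations.*

3. *Fix $0<\rho\le1$ and $0<\gamma,\eta_0<1$. For every sufficiently small $\varepsilon$, there are an instance of SVO and a starting point with the following properties:*
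   - *$m=O(\log(1/\varepsilon))$, the box is $[0,1]^m$, and $\|Q-\mathrm{Id}\|\le\eta_0$.*
   - *Every algorithm following the $\rho$-relaxed rule for size 2 needs at least $\varepsilon^{-(1-\gamma)}=2^{\Omega(m)}$ iterations to be within $\varepsilon$ of optimality.*
   - *With maximally KKT-violating pairs, $O(m)$ iterations suffice.*

The first statement applies to LS by Lemma 4, and the third applies to LS with $\rho=1/2$. The strict rule maximizes the function that LS only approximately maximizes. Nevertheless, on the instance from the second statement, the strict rule needs $\Omega(1/\sqrt\varepsilon)$ iterations where LS needs $O(\log^2(1/\varepsilon))$.

The lower bounds in the first and third statement have a common cause. By (4), a variable close to its bound receives little weight. It is decreased only after the variables with more room have been optimized to a much higher precision, and decreasing it destroys that precision. One level of this effect costs a factor $\log(1/\varepsilon)$. Many nested levels cost almost $1/\varepsilon$.

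### 3.2 Proof of the 1st Statement in Theorem 5

For the upper bound, we introduce a second measure of progress, $\pi_n$, and show that every iteration contracts either $\Delta_n$ or $\pi_n$.

By (1), the set of optimal solutions is $X^*=\{x\in R:u(x)=0,\ h(x)=0\}$. Since $\Delta$ is bounded on $R$, Hoffman's bound yields a constant $H_1>0$ with
$$\operatorname{dist}(x,X^*)\le H_1\sqrt{\Delta(x)}\qquad(x\in R).\tag{5}$$
Define
$$\psi(u)=\max_{x'\in R}\,(g^*+Vu)^\top(x^*-x'),\qquad U=\{u\in\mathbb R^m:\psi(u)=0\},\qquad \pi_n=\operatorname{dist}(u^n,U).$$
The function $\psi$ is non-negative, vanishes at $0$, and is a maximum of finitely many affine functions, one for each vertex of $R$. Hence $\pi_n\le\|u^n\|\le\sqrt{2\Delta_n}$, and Hoffman's bound gives $\pi_n\le H_2\psi(u^n)$ for a constant $H_2\ge2$. Consequently
$$\sigma(x^n)=\nabla f(x^n)^\top(x^n-x^*)+\psi(u^n)\ge\Delta_n+\pi_n/H_2.\tag{6}$$
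For $\bar u\in U$, the linear function $x\mapsto(g^*+V\bar u)^\top x$ is minimized over $R$ at $x^*$. It is constant on $X^*$, so it is minimized at *every* point of $X^*$.

Consider an iteration with $\Delta_n>0$. It moves along a circuit vector $c$ with slope $a=-\nabla f(x^n)^\top c>0$. Let $\mu\le D$ be the largest feasible step length. Then
$$a\mu=\sigma(x^n|I_n)\ge\alpha(\Delta_n+\pi_n/H_2).\tag{7}$$
The actual step length is $t=\min\{\mu,a/\|Vc\|^2\}$, with $t=\mu$ if $Vc=0$. By (3), the gain is at least $at/2$. Let $H_3$ be $H_1$ divided by the smallest absolute value of a non-zero entry of any circuit vector.

**Case 1** $t=\mu$ or $\mu\le H_3\sqrt{\Delta_n}$. If $t=\mu$, the gain is at least $\alpha\Delta_n/2$. Otherwise $a\ge\alpha\sqrt{\Delta_n}/H_3$ and $t\ge a/\nu^2$, so the gain is at least $\alpha^2\Delta_n/(2\nu^2H_3^2)$. Thus $\Delta_n$ shrinks by a constant factor.

**Case 2** $t<\mu$ and $\mu>H_3\sqrt{\Delta_n}$. Let $\bar x\in X^*$ be closest to $x^n$. For $i\in I_n$, the distance from $x_i^n$ to the bound towards which $c$ moves it is at least $\mu|c_i|$. By (5), this exceeds $|x_i^n-\bar x_i|$. So $c$ is a feasible direction at $\bar x$, and therefore
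$$U\subseteq\{u:(g^*+Vu)^\top c\ge0\}.$$
The point $u^{n+1}=u^n+aVc/\|Vc\|^2$ is the orthogonal projection of $u^n$ onto this half-space. It follows that $\pi_{n+1}^2\le\pi_n^2-a^2/\nu^2$. Together with (7) and $\mu\le D$, this gives
$$\pi_n\ge\frac{\alpha\Delta_n}{\nu D}\qquad\text{and}\qquad\pi_{n+1}^2\le\left(1-\frac{\alpha^2}{(\nu DH_2)^2}\right)\pi_n^2.\tag{8}$$

As long as $\Delta_n>\varepsilon$, Case 1 occurs $O(\log(1/\varepsilon))$ times. By (8) and $\pi_n\le\sqrt{2\Delta_0}$, every uninterrupted sequence of iterations in Case 2 has length $O(\log(1/\varepsilon))$. Since $\Delta_0\le\max_R\Delta$, the constants do not depend on $x^0$. This proves the upper bound.

For the lower bound, minimize $\frac12\|x-x^*\|^2$ over the simplex in $\mathbb R^4$, where $x^*=(0,\frac13,\frac13,\frac13)$. The gradient is $g=x-x^*$. An iteration replaces two entries of $g$ by their mean, provided the result is feasible. Write $z=g_1=x_1$, and call the difference between the largest and the smallest of $g_2,g_3,g_4$ the *spread*. Start with $z_0=\alpha/160$ and $g_2=g_3=g_4=-z_0/3$.

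We maintain the invariant that $0<z\le z_0$ and $g_j\le z$ for all $j$. It implies $g_j\ge-3z$ and $x_j\ge1/4$ for $j\ge2$. Call an iteration *outer* if its pair contains the index 1, and *inner* otherwise. An inner iteration averages two distinct values and preserves the invariant.

By (4), an outer iteration has $\sigma(x|I)\le4z^2$, while $\sigma(x)$ is at least a quarter of the spread. An outer iteration is therefore possible only if
$$\text{spread}\le16z^2/\alpha\le z/10.\tag{9}$$
Since $g_2,g_3,g_4$ have mean $-z/3$, they then lie in $[-2z/5,-4z/15]$. The new value $z'$ of $z$ lies in $[3z/10,z/2]$, so the invariant is preserved.

After this outer iteration, one of $g_2,g_3,g_4$ exceeds the other two by at least $z/2$, and those two differ by at most $z/10$. By (9), the next iteration is inner. Whichever pair it takes, it leaves two equal values and a spread of at least $(z/2-z/10)/2=z/5$. Every further inner iteration halves the spread exactly and again leaves two equal values. The next outer iteration requires a spread of at most $16z'^2/\alpha\le4z^2/\alpha$. At least $\log_2(\alpha/(20z))$ inner iterations therefore come first.

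Just before the $i$-th outer iteration, $z\le2^{1-i}z_0$. Hence at least $i$ inner iterations follow it. If $J$ of the first $n$ iterations are outer, then $n\ge J+\sum_{i<J}i\ge J^2/2$. Since $\Delta_n\ge\frac12(4^{-J}z_0)^2$, the lower bound follows. ∎

### 3.3 Proof of the 2nd Statement in Theorem 5

The upper bound compares two lengths. The remaining path of $u^n$ has length $O(\sqrt{\Delta_n})$, while an iteration with a small gain moves $u^n$ by $\Omega(\Delta_n)$. We begin with the tool for the first estimate.

Let $\mathcal V=-\mathcal V$ be a finite set of unit vectors spanning a Euclidean space $W$. For $u,u'\in W$, call $u\to u'$ a *move* if
$$u'-u=\sum_{v\in\mathcal V}t_vv\qquad\text{with } t_v\ge0\text{ and } t_v\,v^\top u'\le0\text{ for all }v.$$

**Lemma 6** *There is a Lipschitz function $\Phi:W\to\mathbb R$ with $\Phi(0)=0$ such that $\Phi(u')+\|u'-u\|\le\Phi(u)$ for every move. In particular $\Phi(u)\ge\|u\|$, because $u\to0$ is a move.*

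**Proof** We use induction on $\dim W$. Dimension zero is trivial. Let $\mathcal S$ be the finite family of proper subspaces spanned by subsets of $\mathcal V$, including $\{0\}$. Let $P_Y$ denote the orthogonal projection onto $Y$. For $Y\in\mathcal S$, take the function $\Phi_Y$ that belongs to $\mathcal V\cap Y$ and extend it by $\Phi_Y(u)=\Phi_Y(P_Yu)$. Let $\Lambda\ge1$ be a common Lipschitz constant. Choose $\kappa\ge1$ such that
$$\|P_{Y+\mathbb Rv}u\|\le\kappa(\|P_Yu\|+|v^\top u|)\qquad(Y\in\mathcal S,\ v\in\mathcal V,\ u\in W).$$
Put $\beta_0=0$ and $\beta_{j+1}=\beta_j+\Lambda\kappa(\beta_j+\theta)$, where $0<\theta\le1$ is so small that $\beta_{\dim W}\le1$. Define
$$\Psi(u)=\min_{Y\in\mathcal S}\big(\Phi_Y(u)-\beta_{\dim Y}\|u\|\big),\qquad\Phi(u)=\Psi(u)+\frac{4(\Lambda+2)}\theta\|u\|.$$
The function $\Psi$ is $(\Lambda+1)$-Lipschitz, and the choice $Y=\{0\}$ shows that $\Psi\le0$.

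Consider a move, and put $d=u'-u$ and $\lambda=\|u\|-\|u'\|$. Then $\lambda\ge0$ and
$$2\|u\|\lambda\ge\|u\|^2-\|u'\|^2=\|d\|^2+2\sum_vt_v|v^\top u'|.\tag{10}$$
We may assume that $u\ne0$. We have to show that $\Psi(u')+\|d\|-\Psi(u)\le4(\Lambda+2)\lambda/\theta$.

Let $Y$ attain the minimum in $\Psi(u)$, and let $j=\dim Y$. Then $\|P_Yu\|\le\Phi_Y(u)\le\beta_j\|u\|$. We claim that
$$|v^\top u|\ge\theta\|u\|\qquad\text{for all }v\in\mathcal V\setminus Y.\tag{11}$$
Otherwise $Y'=Y+\mathbb Rv$ satisfies $\Lambda\|P_{Y'}u\|<(\beta_{j+1}-\beta_j)\|u\|\le\|u\|$. Then $Y'$ is a proper subspace and $\Phi_{Y'}(u)-\beta_{j+1}\|u\|<-\beta_j\|u\|\le\Psi(u)$, which is impossible.

**Case 1** $\|d\|\ge\theta\|u\|/2$. Then (10) gives $\|d\|\le4\lambda/\theta$, and the Lipschitz property of $\Psi$ suffices.

**Case 2** $\|d\|<\theta\|u\|/2$. Split $d=d_1+d_2$ into the terms with $v\in Y$ and those with $v\notin Y$. By (11), $|v^\top u'|\ge\theta\|u\|/2$ for $v\notin Y$. Thus (10) gives $\|d_2\|\le2\lambda/\theta$. Since $P_Y(u+d_2)\to P_Yu'$ is a move in $Y$, we have $\Phi_Y(u')+\|d_1\|\le\Phi_Y(u)+\Lambda\|d_2\|$. Therefore
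$$\Psi(u')+\|d\|-\Psi(u)\le(\Lambda+1)\|d_2\|+\beta_j\lambda\le4(\Lambda+2)\lambda/\theta.\qquad∎$$

We apply the lemma to the vectors $Vc/\|Vc\|$, where $c$ ranges over the circuit vectors with $Vc\ne0$. They span $V(\ker A)$, which contains every $u^n$. Choose $\chi>0$ such that every circuit vector satisfies $g^{*\top}c=0$ or $|g^{*\top}c|\ge\chi$. By Theorem 3, we have $\nu\sqrt{2\Delta_n}<\chi$ after a number of iterations that depends only on the instance and on $\alpha$. We consider only such $n$.

Decompose $x^{n+1}-x^n=\sum t_cc$ conformally. Each point $x^{n+1}-t_cc$ lies coordinate-wise between $x^n$ and $x^{n+1}$, so (2) applies to it and yields
$$g^{*\top}c+(Vc)^\top u^{n+1}\le0.$$
Since $|(Vc)^\top u^{n+1}|<\chi$, every term is of one of two kinds:

- $g^{*\top}c=0$ and $(Vc)^\top u^{n+1}\le0$, or
- $g^{*\top}c\le-\chi$.

Let $d'$ be the sum of the terms of the second kind. Then $\|Vd'\|\le\nu(h_n-h_{n+1})/\chi$, and $u^n+Vd'\to u^{n+1}$ is a move. If $\Lambda'$ is a Lipschitz constant of $\Phi$, the potential $F_n=\Phi(u^n)+(\Lambda'+1)\nu h_n/\chi$ therefore satisfies
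$$\|u^{n+1}-u^n\|\le F_n-F_{n+1},\qquad0\le F_n=O(\sqrt{\Delta_n}).\tag{12}$$

Let $x'$ attain $\sigma(x^n|I_n)$. From (1), (2) and (3) we get
$$\begin{aligned}\alpha\Delta_n&\le\nabla f(x^n)^\top(x^n-x^{n+1})+\nabla f(x^n)^\top(x^{n+1}-x')\\&\le2(\Delta_n-\Delta_{n+1})+\nu D\|u^{n+1}-u^n\|.\end{aligned}$$
Summation and (12) give $\sum_{j\ge n}\Delta_j\le C'\sqrt{\Delta_n}$ for a constant $C'$. Applying this to the first $n$ with $\Delta_n\le4\delta$, we see that at most $2C'/\sqrt\delta$ indices satisfy $\delta<\Delta_j\le4\delta$. Summing over $\delta=\varepsilon,4\varepsilon,16\varepsilon,\dots$ proves the upper bound.

For the lower bound, we use the following variables.

- There are three triples of variables in $[0,1]$. Six equations make the members of each triple equal. We call the common values $z,z',v$.
- Two variables $p,p'\in[0,1]$ are subject to $p=v+z-z'$ and $p'=v-z+z'$. Together with the triples, they form the *core*.
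- Eight variables $y_1,\dots,y_4,y_1',\dots,y_4'\in[-1,1]$ occur in no equation.

Thus $m=19$, $k=8$, and working sets have at most nine elements. The cost function is
$$f=\tfrac12(z^2+z'^2+v^2)+\tfrac12\sum_{i=1}^4\big((y_i-z')^2+(y_i'-z)^2\big),$$
with optimal value $0$. To make $Q$ positive definite, express $f$ through the first member of each triple and add $\|Ax\|^2$, which vanishes together with its gradient on $R$. The instance is symmetric under the exchange of primed and unprimed variables.

Let $\tau=32\varepsilon\le1/1600$. For $10\tau\le\zeta\le\sqrt\tau/2$, let $X(\zeta)$ be the point
$$z=\zeta,\quad z'=\zeta-\tau,\quad v=\tau,\quad p=2\tau,\quad p'=0,\quad y_i=\zeta+\tau,\quad y_i'=\zeta.$$
There, the derivatives with respect to $z,z',v,y_i,y_i'$ are $\zeta,\ \zeta-9\tau,\ \tau,\ 2\tau,\ 0$. Each $y_i\in I$ contributes more than $2\tau$ to $\sigma(x|I)$. The $y_i'$ contribute nothing, and the whole core contributes at most $3\zeta^2<\tau$. The strict rule therefore selects all four $y_i$, and five places remain.

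Two triples do not fit into five places, and a change in just one triple changes both $p$ and $p'$. A positive contribution from the core thus requires $p$, $p'$ and one triple whose value can decrease. Since $p'=0$, this must be the triple of $z$.

The resulting subproblem sets $y_i=\zeta-\tau$ and minimizes $z^2/2+2(\zeta-z)^2$ over $[\zeta-2\tau,\zeta]$. The unconstrained minimizer is $4\zeta/5\le\zeta-2\tau$, so the solution is $z=\zeta-2\tau$. The new point is $X(\zeta-\tau)$ with primed and unprimed variables exchanged.

Start at $X(\sqrt\tau/2)$. For all $n\le1/(4\sqrt\tau)$ we have $\zeta\ge\sqrt\tau/4\ge10\tau$ and $\Delta_n>\zeta^2/2\ge\varepsilon$. Since $4\sqrt{32}<23$, the lower bound follows. ∎

### 3.4 Proof of the 3rd Statement in Theorem 5

We arrange the variables in layers of width $s$ whose distances from zero grow geometrically. A step in one layer disturbs the whole next layer and forces $\Omega(s)$ steps there. These steps are smaller only by a factor of order $\sqrt s$. This makes the total number of steps almost reciprocal to the square of the smallest step.

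**The instance.** Put
$$M=\frac3\rho,\qquad\eta=\min\left\{\frac{\eta_0}2,\frac1{256M^2}\right\}.$$
Let $s$ be a power of 4 with $\sqrt s\ge128M/\eta$, and put
$$K=\frac{2^{13}M^3\sqrt s}\eta,\qquad B=\frac{\eta^2s}{2^{16}M^4}.$$
Both $K^2$ and $B$ are proportional to $s$. We can therefore fix $s$ so large that $B\ge2K^{2(1-\gamma)}$.

The $(4\times4)$-matrix $\frac12\mathbf 1\mathbf 1^\top-\mathrm{Id}$ is symmetric and orthogonal and fixes $\mathbf 1$. Its Kronecker power $O$ of order $s$ has the same properties and has entries $\pm1/\sqrt s$. Let $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^\top/s$ and $G=O\Pi$. Then
$$G=G^\top,\qquad G\mathbf 1=0,\qquad G^2=\Pi,\qquad|G_{ij}|\le2/\sqrt s.$$

Layers $1,\dots,L$ contain $s$ variables each, and layer $L+1$ contains one. We write $j(p)$ for the layer of variable $p$ and $d_{[j]}$ for the part of a vector $d$ in layer $j$. Let $E$ have the block $\eta G$ in positions $(j,j+1)$ and $(j+1,j)$ for $1\le j<L$, and zeros elsewhere. Put $Q=\mathrm{Id}+E$. Then $\|E\|\le2\eta\le\min\{\eta_0,1/2\}$, and $Ed$ sums to zero on each layer for every $d$.

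Let $\omega_j=K^{j-L-1}/s$ and $\delta=\omega_1$. Set $x^*_p=\omega_{j(p)}$ for $j(p)\le L$. The last variable receives the mass needed for $\sum_px_p^*=1$, which is at least $1/2\ge\omega_{L+1}$. We minimize $\frac12(x-x^*)^\top Q(x-x^*)$ over the simplex. The point $x^0$ arises from $x^*$ by raising two variables of layer 1 by $\delta/8$ and lowering two others in that layer by $\delta/8$. Thus $\Delta_0=\delta^2/32$.

**Single iterations.** Every point with coordinate sum 1 and cost at most $\Delta_0$ is within $\delta/2$ of $x^*$, and so satisfies
$$x_p^*/2\le x_p\le3x_p^*/2\qquad\text{for all }p.\tag{13}$$
No box constraint therefore ever becomes active. Consider an iteration on a pair whose gradient entries differ by $a>0$. The curvature along the pair lies in $[1,3]$. The iteration thus transfers an amount of at most $a$ from one variable, the *donor*, to the other, and it gains at least $a^2/6$. We call $a$ its *slope* and the layer of the donor its *level*.

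For the current gradient $g$, let $\varphi_p=g_p-\min_{p'}g_{p'}$. Under the $\rho$-relaxed rule, (4) shows that the donor $i$ satisfies $x_ia\ge\rho x_p\varphi_p$ for all $p$. By (13), an iteration of level $j\le L$ and slope $a$ can therefore take place only if
$$0\le\varphi_p\le MaK^{j-j(p)}\qquad\text{for all }p.\tag{14}$$

**Lemma 7** *Under the $\rho$-relaxed rule, let iteration $n$ have level $j<L$, and let $n'$ be the next iteration of level at most $j$. Then at least $B$ iterations of level $j+1$ lie between them.*

**Proof** Let $i$ and $a$ be the donor and the slope of iteration $n$, and put $d=x^{n'}-x^n$. It suffices to show that $d_{[j+1]}$ has at least $B$ negative entries, because each of these variables must have been a donor. Let $T$ be the set of variables in layers above $j$. By the choice of $n'$, we have $d_i\ge-a$ and $d_p\ge0$ for $p\notin T\cup\{i\}$.

*Step 1: the size of $d$.* Let $\varphi$ refer to $x^n$, and put $\zeta=2M\sqrt s/K=\eta/(2^{12}M^2)$. Summing geometric series in (14) gives $\|\varphi_T\|\le\zeta a$ and $\|\varphi_T\|_1\le\zeta a\sqrt s$. Since $\mathbf 1^\top d=0$,
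$$-\frac{a^2}6\ge f(x^{n'})-f(x^n)=\varphi^\top d+\tfrac12d^\top Qd\ge\varphi_id_i-\zeta a\|d\|+\tfrac14\|d\|^2.$$
Using $\zeta a\|d\|\le\|d\|^2/8+2\zeta^2a^2$ and $2\zeta^2\le1/24$, we obtain $\varphi_id_i+\|d\|^2/8\le-a^2/8$. Since $0<\varphi_i\le Ma$ and $d_i\ge-a$, it follows that
$$d_i\le-\frac a{8M},\qquad\|d\|\le\sqrt{8M}\,a\le2Ma.\tag{15}$$

*Step 2: $Qd$ is nearly constant on $T$.* Let $\varphi'$ refer to $x^{n'}$. Let iteration $n'$ have donor $i'$, level $j'\le j$ and slope $a'$. By (14) and (15),
$$a'\le\varphi'_{i'}\le\varphi_{i'}+2\|Qd\|\le7MaK^{j-j'}.$$
Applying (14) to iteration $n'$ gives $0\le\varphi'_p\le7M^2aK^{j-j(p)}$. Put $e=(\varphi'-\varphi)_T$ and $\xi=8M\zeta=\eta/(512M)$. The vector $Qd$ is the change of the gradient, so there is a scalar $\lambda$ with
$$(Qd)_T=\lambda\mathbf 1+e,\qquad\|e\|\le\xi a,\qquad\|e\|_1\le\xi a\sqrt s.\tag{16}$$

*Step 3: $d_{[j+1]}$ has a large 1-norm.* In layer $j+1$, (16) reads
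$$d_{[j+1]}+\eta G(d_{[j]}+d_{[j+2]})=\lambda\mathbf 1+e_{[j+1]},\tag{17}$$
where the term $d_{[j+2]}$ is absent if $j+1=L$. If it is present, (15) and (16) give
$$\|\Pi d_{[j+2]}\|\le\|e\|+\|Ed\|\le(\xi+4\eta M)a.$$
Let $\iota$ be the position of $i$ within its layer. By (15),
$$(\Pi d_{[j]})_\iota\le-\frac a{8M}+\frac{2Ma}{\sqrt s}.$$
Let $v$ be column $\iota$ of $G$. Then $v^\top\mathbf 1=0$, $\|v\|\le1$, and $v^\top G$ is row $\iota$ of $\Pi$. Multiplying (17) by $v^\top$ gives
$$v^\top d_{[j+1]}\ge\eta a\left(\frac1{8M}-\frac{2M}{\sqrt s}-\xi-4\eta M-\frac\xi\eta\right)\ge\frac{\eta a}{16M},$$
because each of the four subtracted terms is at most $1/(64M)$. Put $Z=\eta a\sqrt s/(128M)$, and note that $Z\ge a$. Since $\|v\|_\infty\le2/\sqrt s$, we obtain $\|d_{[j+1]}\|_1\ge4Z$.

*Step 4: $d_{[j+1]}$ has a small sum.* The vectors $Qd$ and $d$ have the same sum on each layer. Hence
$$|T|\lambda+\mathbf 1^\top e=\mathbf 1^\top d_T\le-d_i\le a.$$
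As $|T|\ge s$, this implies $s\lambda\le a+\|e\|_1$. Now (17) gives $\mathbf 1^\top d_{[j+1]}\le a+2\|e\|_1\le2Z$.

By Steps 3 and 4, the negative entries of $d_{[j+1]}$ have total absolute value at least $Z$. By (15) and the Cauchy–Schwarz inequality, their number is at least $Z^2/(2Ma)^2=B$. ∎

**Counting iterations.** Put $\varepsilon_L=\delta^2/512=K^{-2L}/(512s^2)$. Given a small $\varepsilon$, take the largest $L$ with $\varepsilon_L\ge\varepsilon$. Then $m=sL+1=O(\log(1/\varepsilon))$, and
$$1/\varepsilon<512s^2K^{2L+2},\qquad\Delta_0/\varepsilon<16K^2.\tag{18}$$

Until two iterations of level 1 have been completed, one of the two raised variables still exceeds its optimal value by at least $\delta/8$. During this time $\Delta_n\ge\delta^2/256>\varepsilon$. The algorithm converges by Theorem 3, so it performs two such iterations. Let $n_1<n_2$ be the first two, and let $N_j$ count the iterations of level $j$ in $[n_1,n_2)$.

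We have $N_1=1$. The open intervals that Lemma 7 assigns to different iterations of level $j$ are disjoint and end no later than $n_2$. Hence $N_{j+1}\ge BN_j$ for $j<L$, and
$$N_L\ge B^{L-1}\ge2^{L-1}K^{2(1-\gamma)(L-1)}.$$
By (18), this is at least $\varepsilon^{-(1-\gamma)}$ once $2^{L-1}\ge512s^2K^4$, which holds for all sufficiently small $\varepsilon$.

**Maximally KKT-violating pairs.** By (13), such a pair has slope $a=\max_pg_p-\min_pg_p$. Let $\lambda$ be the midpoint of these two extreme values. Then
$$2\Delta(x)=(g-\lambda\mathbf 1)^\top(x-x^*)\le\tfrac12a\sqrt m\cdot2\sqrt{\Delta(x)}.$$
The gain is therefore at least $a^2/6\ge2\Delta(x)/(3m)$. By (18), $\lceil\frac32m\ln(16K^2)\rceil=O(m)$ iterations suffice. This completes the proof of Theorem 5. ∎

The last argument applies to every rule whose pair gains at least as much as the maximally KKT-violating pair. It thus also covers the hybrid rule that takes the better of this pair and a rate certifying pair.

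## 4. Conclusions and Open Problems

The slow phase of rate certifying algorithms is real. On a fixed instance, the worst-case number of iterations is $\Theta(\log^2(1/\varepsilon))$ for strong rate certifying circuit algorithms and $\Theta(1/\sqrt\varepsilon)$ for rate certifying algorithms in general. Across instances, the exponent in the bound of List and Simon (2007) is optimal for their algorithm, however close the condition number is to 1.

Three questions remain open.

- The four-variable example violates strict complementarity, and the other two lower bounds use starting points that depend on $\varepsilon$. Can the strict rule have error $\Omega(1/n^2)$ along a single infinite run?
- Our examples use the freedom in $w$ and $x^0$ that CQO allows. Do the lower bounds persist for the standard soft-margin dual started at zero?
- We separate the hybrid rule from the pure rate certifying rule. We do not explain its observed advantage over maximally KKT-violating pairs.

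## References

S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:382–392, 1954.

A. Beck. The 2-coordinate descent method for solving double-sided simplex constrained minimization problems. *Journal of Optimization Theory and Applications*, 162:892–919, 2014.

M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm. *SIAM Journal on Control*, 6:509–516, 1968.

W. Desch and J. Turi. The stop operator related to a convex polyhedron. *Journal of Differential Equations*, 157:329–347, 1999.

C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint, 2019.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

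D. Hush, P. Kelly, C. Scovel, and I. Steinwart. QP algorithms with guaranteed accuracy and run time for support vector machines. *Journal of Machine Learning Research*, 7:733–769, 2006.

D. Hush and C. Scovel. Polynomial-time decomposition algorithms for support vector machines. *Machine Learning*, 51:51–71, 2003.

P. Krejčí and A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. *Zeitschrift für Analysis und ihre Anwendungen*, 20:817–844, 2001.

N. List and H. U. Simon. A general convergence theorem for the decomposition method. In *Proceedings of the 17th Annual Conference on Learning Theory*, pages 363–377, 2004.

N. List and H. U. Simon. General polynomial time decomposition algorithms. *Journal of Machine Learning Research*, 8:303–321, 2007.

N. List and H. U. Simon. SVM-optimization and steepest-descent line search. In *Proceedings of the 22nd Annual Conference on Learning Theory*, 2009.

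A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*, pages 104–127. University of North Carolina Press, 1969.

P. Tseng and S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *Journal of Optimization Theory and Applications*, 140:513–535, 2009.

P.-W. Wang and C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. *Journal of Machine Learning Research*, 15:1523–1548, 2014.
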